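# Cost Sharing, Re-solving and Memory in Online Selection Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an online selection problem, each of at most $N$ customers must be accepted or rejected on arrival. The objective is the production cost of the accepted customers plus the rejection costs of the others. Elmachtoub and Levi designed algorithms for these problems by rerunning an offline cost sharing mechanism on the set of customers seen so far, without recording earlier decisions. We study how far this approach reaches.

First, we exhibit a subadditive production cost with a constant-competitive algorithm for which rerunning *any* offline rule has competitive ratio $N^{\Omega(1)}$. If the rule may also keep $s$ bits of memory, the ratio is still $\Omega((N/(s+1))^{1/12})$. A constant ratio therefore requires $\Omega(N)$ bits, and $N$ bits suffice.

Second, cost sharing itself loses almost nothing once shares may depend on the order of arrival. For every nondecreasing subadditive cost on a finite universe, the optimal deterministic competitive ratio, disregarding running time, is within a factor of two of the best guarantee of a sequential cost sharing scheme.

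Third, for covering costs with $m$ resources and integrality gap $g$, rerunning a regularized mechanism is $O(g\log m\log^2N)$-competitive with no memory. Every Moulin mechanism gives a polynomial ratio already for vertex cover.

## 1. Introduction

A supplier with economies of scale must often commit to an order before it knows which other orders will share the cost of production. Cooperative game theory offers a natural guide: assign the new customer a share of the joint cost, and accept if the revenue covers that share.

Elmachtoub and Levi [7] turned this idea into a general algorithm, FairShare. At each arrival it runs a Moulin mechanism on all customers observed so far and copies the mechanism's decision about the newest one. They proved polylogarithmic competitive ratios for facility location, lot sizing and network design. They also suggested that the link between cost sharing mechanisms and online selection is intrinsic, and that it would yield algorithms for further problems.

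The suggestion has two parts. One is that good online decisions can be explained by cost shares. The other is that they can be produced by rerunning an offline mechanism, which sees who has arrived but not what has already been promised. We show that the first part holds for every nondecreasing subadditive cost, with suitably defined shares. The second fails by a polynomial factor, whatever mechanism is used.

**1.1. Models.** We use the model of [7] in which production takes place after all customers have arrived. A *re-solving algorithm* sees, at every stage, the set of customers so far, their rejection costs, and which of them is new. Any other information about the past, such as the arrival order or earlier decisions, must be kept in a memory of $s$ bits.

The case $s=0$ contains FairShare and the repeated simulation of any other offline mechanism or optimization routine. Positive $s$ also allows, for example, tuning the mechanism's parameters to the cost incurred so far.

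**1.2. Contributions.** Our main result, Theorem 3, is a lower bound for all re-solving algorithms, including randomized and computationally unbounded ones. Each customer needs one unit of work on each of several machines, and the production cost is the $\ell_p$ norm of the machine loads. With $N^2$ machines we obtain the following.

* For $p=16$ there is a deterministic $32$-competitive algorithm, but every $s$-bit re-solving algorithm has ratio $\Omega((N/(s+1))^{1/12})$.
* For the makespan, $p=\infty$, the corresponding ratios are $O(\log N)$ and $\Omega((N/(s+1))^{1/6})$.

The lower bounds hold even when all rejection costs are equal. Storing every past decision takes $N$ bits, and this is enough to match any deterministic algorithm. Thus, for $p=16$, the memory needed for a constant ratio is $\Theta(N)$.

Theorem 1 identifies the form of cost sharing that does capture online selection. We let a share depend on the sequence of earlier customers, and we replace cross-monotonicity, budget balance and summability by one inequality, called $\rho$-*stability*. A $\rho$-stable scheme gives a deterministic $\rho$-competitive algorithm. Conversely, for subadditive costs, any deterministic $\rho$-competitive algorithm gives a $2\rho$-stable scheme. The factor two is best possible. Neither conversion is claimed to run in polynomial time.

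Theorem 2 shows that re-solving is nevertheless much stronger than FairShare. For covering costs with $m$ resources and integrality gap $g$, repeatedly simulating a strategyproof mechanism gives ratio $O(g\log m\log^2N)$ with no memory. For vertex cover on polynomially many vertices this is $O(\log^3N)$. On such graphs FairShare can be forced to ratio $\Omega(N^{1/6})$, whichever cross-monotonic scheme it uses.

**1.3. Literature Review.** The closest work is [7] and its companion [8], whose algorithms also re-optimize without regard to earlier decisions. FairShare rests on the mechanisms of Moulin [15] and the notion of summability of Roughgarden and Sundararajan [17]. Immorlica et al. [11] proved limits on cross-monotonic schemes, and our Appendix uses their vertex cover instance.

Those limits do not extend to general mechanisms. Every nondecreasing subadditive cost has a strategyproof, cost recovering mechanism whose social cost is within a logarithmic factor of optimal (Dobzinski and Ovadia [6]). The obstacle in Theorem 3 is therefore not a lack of good offline mechanisms. Memory in online algorithms was studied by Raghavan and Snir [16] for caching and server problems. Our model differs in giving the algorithm the whole set of past requests for free.

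Order-dependent shares appear in incremental mechanisms [15] and in the online mechanisms of Brenner and Schäfer [4]. Stability is related to the strict cost shares of Gupta et al. [9]. Sampling a request with probability equal to a ratio of two costs goes back to Awerbuch et al. [2] and Meyerson [13]. A different general approach to online algorithms, through the minimax theorem, is developed by Kesselheim et al. [12].

Our upper bound for loads is the standard $\ell_p$ argument of Awerbuch et al. [3]. Online fractional covering with memory is well understood (Alon et al. [1]), including through regularization toward the previous solution (Buchbinder et al. [5]). The new feature of Theorem 2 is that no previous solution is available. Its proof uses the Rademacher–Menshov chaining argument; see Móricz [14].

Section 2 fixes the model. Section 3 proves the equivalence with sequential cost sharing, and Section 4 treats load and covering costs. Section 5 proves the main lower bound, and Section 6 concludes.

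## 2. General Model and Notation

There is a known finite universe $\mathcal U$ of potential customers and a known production cost $P:2^{\mathcal U}\to\mathbb R_{\ge0}$. The function $P$ is nondecreasing and $P(\emptyset)=0$. It is *subadditive* if $P(S\cup T)\le P(S)+P(T)$ for all $S,T$.

At most $N$ distinct customers arrive, and the algorithm may know the bound $N$. Customer $k$ reveals a rejection cost $r_k\ge0$ and is irrevocably accepted or rejected. We write $U_k$ for the set of the first $k$ customers and $U$ for the final set. The accepted and rejected sets are $\mathcal A$ and $\mathcal R$, and $R(T)=\sum_{k\in T}r_k$. The online and offline costs are
$$C(U)=P(\mathcal A)+R(\mathcal R),\qquad C^*(U)=\min_{S\subseteq U}\{P(S)+R(U\setminus S)\}.$$
An algorithm is $\rho$-competitive if $C(U)\le\rho C^*(U)$ on every input. For a randomized algorithm, the input is fixed in advance and $C(U)$ is replaced by its expectation.

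An *$s$-bit re-solving algorithm* has a memory in $\{0,1\}^s$. At stage $k$, its decision and its new memory are arbitrary functions of

1. the unordered set $U_k\subseteq\mathcal U$, with the rejection costs of its members;
2. the identity of the current customer;
3. the old memory and, if the algorithm is randomized, a random string drawn at the start.

**Proposition 1.** *If there is a deterministic $\rho$-competitive algorithm, then there is a deterministic $\rho$-competitive $N$-bit re-solving algorithm.*

*Proof.* Store the accepted set as a bit vector indexed by the observed customers, listed in a fixed order of $\mathcal U$. We maintain the invariant that the given algorithm produces this accepted set on some ordering of the observed customers. When a customer arrives, take the lexicographically first such ordering, append the customer, and copy the given algorithm's decision. This preserves the invariant. Since $C(U)$ and $C^*(U)$ are determined by $U$, the rejection costs and $\mathcal A$, the ratio is at most $\rho$. $\square$

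## 3. Algorithm

A *sequential cost sharing scheme* assigns a share $\chi(i\mid\sigma)\ge0$ to each customer $i$ following a sequence $\sigma$ of fewer than $N$ other customers. We identify a sequence with its set of members when convenient. For $T\subseteq\sigma$, let $\chi_\sigma(T)$ be the total share of the members of $T$, each evaluated after all of its predecessors in $\sigma$.

The scheme is *$\rho$-stable* if, for all sequences $\sigma$ of at most $N$ distinct customers and all $S\subseteq\sigma$,
$$P(\sigma)+\chi_\sigma(\sigma)\le\rho\,\big(P(S)+\chi_\sigma(\sigma\setminus S)\big).\tag{1}$$
In particular, when $\sigma$ is much more expensive than a subgroup $S$, a significant part of the shares must fall outside $S$.

Given such a scheme, we use the following deterministic algorithm.

> **SampleShare.** At stage $k$, let $Q_{k-1}$ be the random subsequence that contains each earlier customer $j$ independently with probability $\lambda_j$. Quote the price $\tau_k=\mathbb E[\chi(k\mid Q_{k-1})]$. If $r_k\ge\tau_k$, accept and set $\lambda_k=1$. Otherwise, reject and set $\lambda_k=r_k/\tau_k$.

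The random subsequence only defines an expectation, so no coins are tossed. Accepted customers count fully in later prices. Rejected customers count in proportion to the part of their price that they could have paid.

**3.1. Analysis.** We first bound the cost of SampleShare.

**Lemma 1.** *If $\chi$ is $\rho$-stable, then SampleShare is $\rho$-competitive.*

*Proof.* Let $Q$ be the final random subsequence. The event $k\in Q$ is independent of $Q_{k-1}$. Hence the expected contribution of customer $k$ to $\chi_Q(Q)$ is $\lambda_k\tau_k=\min(r_k,\tau_k)$. For any $S\subseteq U$,
$$\begin{aligned}P(\mathcal A)+R(\mathcal R)&\le\mathbb E[P(Q)+\chi_Q(Q)]\\&\le\rho\,\mathbb E[P(S\cap Q)+\chi_Q(Q\setminus S)]\\&\le\rho\,(P(S)+R(U\setminus S)).\end{aligned}$$
The first line holds because $\mathcal A\subseteq Q$ and each rejected customer contributes exactly $r_k$. The second is (1). The third uses monotonicity of $P$ and the fact that every customer contributes at most $r_k$. $\square$

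For the converse, we read shares off an arbitrary algorithm by presenting each customer just above or just below its acceptance threshold.

**Lemma 2.** *If $P$ is subadditive and has a deterministic $\rho$-competitive algorithm, then $P$ has a $2\rho$-stable scheme.*

*Proof.* Fix $\eta\in(0,1]$. Given any past input and a new customer $i$, let $\theta_i$ be the infimum of the rejection costs at which the algorithm accepts $i$. It is finite, because the offline optimum stays bounded as $r_i$ grows. Fix a value $r_i^+\in[\theta_i,\theta_i+\eta]$ at which $i$ is accepted, and let $r_i^-=\max(\theta_i-\eta,0)$. At the value $r_i^-$, the algorithm pays a rejection cost of at least $\theta_i-\eta$.

Feed a sequence $\sigma$ to the algorithm, choosing between $r_i^+$ and $r_i^-$ by a fresh fair coin at each stage. Define the share of $i$ to be $\mathbb E[\theta_i]$. This number depends only on $i$ and the sequence of its predecessors, so we obtain a scheme $\chi^\eta$.

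Let $B$ be the set of customers given $r_i^+$. Then $B\subseteq\mathcal A$, and $B$ has the same distribution as $\sigma\setminus B$. Subadditivity gives $\mathbb E[P(B)]\ge P(\sigma)/2$. Moreover, the coin of customer $i$ is independent of $\theta_i$. Therefore, for every $S\subseteq\sigma$,
$$\begin{aligned}\tfrac12P(\sigma)+\tfrac12\chi^\eta_\sigma(\sigma)-N\eta&\le\mathbb E[C(\sigma)]\le\rho\,\mathbb E[C^*(\sigma)]\\&\le\rho\,\big(P(S)+\chi^\eta_\sigma(\sigma\setminus S)+N\eta\big).\end{aligned}$$
Taking $S=\sigma$ shows that the finitely many shares are bounded uniformly in $\eta$. Any limit point as $\eta\to0$ is $2\rho$-stable. $\square$

The two lemmas give the characterization.

**Theorem 1.** *Let $P$ be nondecreasing and subadditive. Let $\rho_{\rm on}$ be the infimum of its deterministic competitive ratios, and let $\rho_{\rm cs}$ be the infimum of the $\rho$ for which it has a $\rho$-stable scheme. Then*
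$$\rho_{\rm on}\le\rho_{\rm cs}\le2\rho_{\rm on}.$$

The factor two is attained by a single customer with production cost one. There $\rho_{\rm on}=1$, while (1) requires $1+\chi\le\rho\min(1,\chi)$.

Inequality (1) is preserved under addition. This lets us combine any number of algorithms whose decisions may disagree.

**Corollary 1.** *If each of the nondecreasing subadditive costs $P_1,\dots,P_J$ has a deterministic $\rho$-competitive algorithm, then $\sum_jP_j$ has a deterministic $2\rho$-competitive algorithm.*

Stability also contains the hypotheses of [7]. Let $\xi(i,T)$ be cross-monotonic, $\alpha$-summable and $(\beta,\gamma)$-budget balanced in their sense, and put $\chi(i\mid\sigma)=\xi(i,\sigma\cup\{i\})/c$. Cross-monotonicity gives
$$\chi_\sigma(S)\le\frac{\alpha(N)}cP(S),\qquad P(\sigma)\le\gamma\beta P(S)+\gamma c\,\chi_\sigma(\sigma\setminus S).$$
So $\chi$ is stable with $\rho=\max(1+\gamma c,\ \alpha(N)/c+\gamma\beta)$, which is the ratio proved for FairShare.

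## 4. Applications

The table summarizes the bounds proved in this section, Section 5 and the Appendix. The number of vertices or machines is polynomial in $N$.

| Production cost | FairShare, any cross-monotonic scheme | Re-solving with no memory | SampleShare |
|---|---|---|---|
| Unweighted vertex cover | $\Omega(N^{1/6})$ | $O(\log^3N)$ | $\le 3$ |
| $\ell_{16}$ norm of loads | $\Omega(N^{1/12})$ | $\Omega(N^{1/12})$ | $\le 32$ |
| Makespan | $\Omega(N^{1/6})$ | $\Omega(N^{1/6})$ | $O(\log N)$ |

For the entry $3$, give share one to the edges of the greedy maximal matching and zero to all others. Then $P(\sigma)\le2\chi_\sigma(\sigma)$ and $\chi_\sigma(S)\le P(S)$, which implies (1).

**4.1. Load Costs.** There are $m\ge2$ machines. Each customer is a nonempty set of machines and needs one unit of work on each of them. Let $\ell_j(T)$ be the number of customers in $T$ that need machine $j$. The *load cost* is
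$$P_p(T)=\|\ell(T)\|_p .$$
It is nondecreasing and subadditive. For $p=\infty$ it is the makespan of the accepted orders when the machines work independently.

**Proposition 2.** *For $1\le p<\infty$, the cost $P_p$ has a $2p$-stable scheme. The cost $P_\infty$ has a $(4\log_2m)$-stable scheme.*

*Proof.* For finite $p$, use marginal costs as shares. Fix a nonempty $\sigma$. Let $\Psi_k$ be the cost of its first $k$ customers, and let $\Psi=P_p(\sigma)=\chi_\sigma(\sigma)$. Then
$$\begin{aligned}\Psi^p=\sum_k(\Psi_k^p-\Psi_{k-1}^p)&\le p\sum_j\ell_j(S)\,\ell_j(\sigma)^{p-1}+p\Psi^{p-1}\chi_\sigma(\sigma\setminus S)\\&\le p\Psi^{p-1}\big(P_p(S)+\chi_\sigma(\sigma\setminus S)\big).\end{aligned}$$
The first inequality uses $b^p-a^p\le pb^{p-1}(b-a)$. We apply this machine by machine when $k\in S$, and to $\Psi_{k-1},\Psi_k$ otherwise. The second is Hölder's inequality. Dividing by $\Psi^{p-1}$ gives (1) with $\rho=2p$.

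For $P_\infty$, use the same shares with $p=\log_2m$, and note that $P_\infty\le P_p\le2P_\infty$. $\square$

**4.2. Covering Costs.** There are $m$ resources with prices $w_j>0$. Customer $i$ has a nonempty family $\mathcal C_i$ of nonempty resource sets, called its *cuts*. The cost $P(T)$ is the least price of a set of resources that meets every cut of every customer in $T$. Vertex cover, set cover and Steiner forest all have this form.

For $z\ge0$ put $f_i(z)=\min_{D\in\mathcal C_i}\sum_{j\in D}z_j$. Let $g$ bound the integrality gap: $P(T)\le g\sum_jw_jz_j$ whenever $|T|\le N$ and $f_i(z)\ge1$ for all $i\in T$. Set $q=1+1/\log_2(4m)$.

> **Regularized mechanism.** Given a set $T$ and bids $r_i$, let $z(T)$ minimize
> $$F_T(z)=\sum_jw_jz_j^q+\sum_{i\in T}r_i\,(1-f_i(z))^+$$
> over $[0,1]^m$. Serve $i$ if and only if $f_i(z(T))\ge1/2$.

The function $F_T$ is strictly convex, so the minimizer is unique. Comparing the minimizers for two bids of customer $i$ shows that $(1-f_i(z(T)))^+$ is nonincreasing in $r_i$. Threshold payments therefore make the mechanism strategyproof. We do not claim that these payments recover the cost.

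The online algorithm accepts $k$ exactly when the mechanism serves $k$ on $U_k$. Write $z^k=z(U_k)$ and $\Phi_k=F_{U_k}(z^k)$, with $z^0=0$ and $\Phi_0=0$. Evaluating $F_{U_k}$ at an optimal integral solution gives $\Phi_k\le C^*(U_k)$.

Individual coordinates of $z^k$ may rise and fall many times. The next lemma bounds their maxima nonetheless.

**Lemma 3.** *Let $\bar z_j=\max_kz_j^k$. Then $\sum_jw_j\bar z_j^{\,q}\le\log_2(4m)\,\log_2^2(2N)\,C^*(U)$.*

*Proof.* For $a,b\ge0$ and $1<q\le2$,
$$b^q-a^q-qa^{q-1}(b-a)\ge(q-1)(b^{q/2}-a^{q/2})^2.\tag{2}$$
Indeed, (2) rearranges to $(2-q)b^q+2(q-1)(ab)^{q/2}\ge qa^{q-1}b$, which is the weighted AM–GM inequality.

Put $v_j^k=\sqrt{w_j}\,(z_j^k)^{q/2}$. For $k<l$,
$$\Phi_l-\Phi_k\ge F_{U_k}(z^l)-F_{U_k}(z^k)\ge(q-1)\|v^l-v^k\|_2^2.\tag{3}$$
The first inequality holds because $F_{U_l}\ge F_{U_k}$. For the second, use first-order optimality of $z^k$ and convexity of the rejection terms. They show that the middle expression is at least the $w$-weighted sum of the left sides of (2), with $a=z^k_j$ and $b=z^l_j$.

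Let $n$ be the last stage and $L=\lfloor\log_2n\rfloor+1$. Consider the dyadic intervals $(a2^e,(a+1)2^e]\subseteq(0,n]$ with integers $a,e\ge0$. Each interval $(0,k]$ is a disjoint union of at most $L$ of them. By Cauchy–Schwarz,
$$\max_k\,(v_j^k)^2\le L\sum_{(k,l]\text{ dyadic}}(v_j^l-v_j^k)^2 .$$
Sum over $j$ and apply (3). Intervals of a given length are disjoint, and there are $L$ lengths. The total is at most $L^2\Phi_n/(q-1)$. $\square$

**Theorem 2.** *For a covering cost with $m$ resources and integrality gap $g$, repeated simulation of the regularized mechanism is a deterministic re-solving algorithm with no memory and competitive ratio at most*
$$2+8g\log_2(4m)\log_2^2(2N).$$

*Proof.* If $k$ is rejected, then $\Phi_k\ge F_{U_{k-1}}(z^k)+r_k/2\ge\Phi_{k-1}+r_k/2$. Since $\Phi_k$ is nondecreasing, $R(\mathcal R)\le2C^*(U)$.

Set $\hat z_j=4\bar z_j$ if $\bar z_j\ge1/(4m)$, and $\hat z_j=0$ otherwise. Every cut of an accepted customer has $\bar z$-weight at least $1/2$, and the discarded coordinates carry at most $1/4$. Hence $f_k(\hat z)\ge1$ for all $k\in\mathcal A$.

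Each retained coordinate has $\bar z_j^{\,q-1}\ge1/2$, so $\hat z_j\le8\bar z_j^{\,q}$. Thus $P(\mathcal A)\le8g\sum_jw_j\bar z_j^{\,q}$, and Lemma 3 finishes the proof. $\square$

## 5. Lower Bound for Re-solving Algorithms

We now show that load costs admit no analogue of Theorem 2. We read $1/p$ as zero when $p=\infty$.

**Theorem 3.** *Let $8<p\le\infty$, and let $s\ge0$ and $n\ge2$ be integers. Consider the load cost $P_p$ with $m\ge16(s+1)n^8$ machines and $N\ge24(s+1)n^6$. Every deterministic or randomized $s$-bit re-solving algorithm has competitive ratio at least*
$$n^{1-8/p}/13 .$$
*This holds even if every customer needs exactly $n^2$ machines and all rejection costs are equal.*

The input has $n$ rounds. Each round brings many harmless customers together with a *probe*, which looks like them but uses a secret target machine. After the round, a few decoys arrive and make the probe look like one more decoy. The set of customers seen so far then no longer singles out the target, and the next probe can use it again. We run many copies in parallel so that $s$ bits cannot track the targets.

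**5.1. One Gadget.** Let $d=n^2$ and $h=4n^6$. Take a set $\Omega$ of $h$ points. Give each $z\in\Omega$ a private set $G_z$ of $d-1$ further points, and put $x_z=\{z\}\cup G_z$. There are $hd$ points in all, and the sets $x_z$ are pairwise disjoint.

Choose the following independently and uniformly at random:

1. a target $y\in\Omega$;
2. partitions $\pi_1,\dots,\pi_n$ of $\Omega$ into blocks of size $d$;
3. a label $a_z\in\{1,\dots,n\}$ for each $z\in\Omega$;
4. a bijection $\psi$ from the $hd$ points onto a given group of $hd$ machines.

The probe $c_t$ is the block of $\pi_t$ that contains $y$. Define
$$F_t=c_t\setminus\{y\},\qquad H_t=\Omega\setminus(F_t\cup\dots\cup F_n).$$
The sets $H_t$ increase with $t$ and all contain $y$. The *history* and the *batch* of round $t$ are
$$\begin{aligned}V_t&=\{\text{blocks of }\pi_1,\dots,\pi_{t-1}\text{ contained in }H_t\}\cup\{x_z:z\in H_t\setminus\{y\},\ a_z<t\},\\B_t&=\{c_t\}\cup\{x_z:z\in H_t\setminus\{y\},\ a_z=t\}.\end{aligned}$$
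These are sets, so a repeated block is counted once. We have $V_1=\emptyset$ and $V_t\cap B_t=\emptyset$. Applying $\psi$ turns their members into customers.

**Lemma 4.** *For each $t$, conditionally on the two sets $\psi(V_t)$ and $\psi(B_t)$, the probe $\psi(c_t)$ is uniformly distributed in $\psi(B_t)$.*

*Proof.* Let $a'$ be the labeling of $H_t$ that agrees with $a$ except that $a'_y=t$. Put
$$D=(H_t,\pi_1,\dots,\pi_{t-1},a'),\qquad Z=\{z\in H_t:a'_z=t\}.$$
Both $V_t$ and $Z$ are determined by $D$.

We claim that $y$ is uniform on $Z$ given $D$. The law of $(y,H_t)$ is invariant under permutations of $\Omega$, so $y$ is uniform on $H_t$ given $H_t$. The partitions $\pi_1,\dots,\pi_{t-1}$ are independent of $(y,H_t,a)$. Given $H_t$ and $y=z$, a labeling $a'$ has probability $n^{-(|H_t|-1)}$ if $a'_z=t$, and probability zero otherwise. This proves the claim.

Let $\kappa$ be the permutation that exchanges $F_t$ and $G_y$, matching their points in a fixed order, and fixes all other points. Put $\psi'=\psi\circ\kappa$. Like $\psi$, the bijection $\psi'$ is uniform and independent of the target, the partitions and the labels.

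No member of $V_t$ or of $B_t\setminus\{c_t\}$ meets $F_t\cup G_y$. Also, $\kappa(x_y)=c_t$. Therefore
$$\psi(V_t)=\psi'(V_t),\qquad\psi(B_t)=\{\psi'(x_z):z\in Z\},\qquad\psi(c_t)=\psi'(x_y).$$
The pair $(D,\psi')$ determines the first two sets. Given this pair, $y$ is still uniform on $Z$. $\square$

Call the gadget *good* if $F_1,\dots,F_n$ are pairwise disjoint and $|B_t|\ge2n^5$ for every $t$.

**Lemma 5.** *A gadget is good with probability at least $3/4$. In a good gadget, $V_t\cup B_t\subseteq V_{t+1}$ for all $t<n$.*

*Proof.* Given $y$, the sets $F_t$ are independent uniform $(d-1)$-subsets of $\Omega\setminus\{y\}$. Two of them meet with probability at most $(d-1)^2/(h-1)\le d^2/h$. So some pair meets with probability at most $n^2d^2/(2h)=1/8$.

Let $b_t$ count the points $z\ne y$ with $a_z=t$. Then $|B_t|\ge b_t+1-n^3$, and $n^3\le n^5/4$. The variable $b_t+1$ has mean at least $4n^5$ and variance at most $4n^5$. By Chebyshev's inequality,
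$$\Pr[\,|B_t|<2n^5\,]\le\frac{4n^5}{(7n^5/4)^2}\le\frac4{3n^5}.$$
The sum over $t$ is at most $1/12$, and $1/8+1/12<1/4$.

In a good gadget, $c_t$ avoids $F_{t+1},\dots,F_n$. It is therefore a block of $\pi_t$ contained in $H_{t+1}$, and so it belongs to $V_{t+1}$. The other members of $V_t\cup B_t$ belong to $V_{t+1}$ because $H_t\subseteq H_{t+1}$. $\square$

**5.2. Proof of Theorem 3.** Take $K=4(s+1)$ independent gadgets on disjoint groups of machines. They use $Khd=16(s+1)n^8$ machines. Let $\mathbf V_t$ and $\mathbf B_t$ be the unions of the sets $\psi(V_t)$ and $\psi(B_t)$ over the gadgets. Let $\mathcal G$ be the event that all gadgets are good, so that $\Pr[\mathcal G]\ge(3/4)^K$.

*The input.* Draw the gadgets conditionally on $\mathcal G$. For $t=1,\dots,n$, present the customers of $\mathbf V_t$ that have not yet arrived, and then those of $\mathbf B_t$, each group in lexicographic order. By Lemma 5, the set that has arrived when batch $t$ begins is exactly $\mathbf V_t$. Give every customer the rejection cost
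$$r=\frac{K^{1/p-1}}{2n^5}.$$
Each gadget contributes at most $h$ sets $x_z$ and at most $nh/d=4n^5$ blocks. The input therefore has at most $6Kn^6\le N$ customers.

*The offline cost.* Accept the customers of the form $\psi(x_z)$ and reject the blocks. Every machine then has load at most one, so
$$C^*(U)\le(4Kn^8)^{1/p}+4Kn^5r=K^{1/p}\big(4^{1/p}n^{8/p}+2\big)\le\tfrac{13}4K^{1/p}n^{8/p}.\tag{4}$$

*One round of the online algorithm.* As in Yao's principle [18], fix the algorithm's random string. Extend its rule arbitrarily to any arguments on which it is undefined. Fix $t$, and for the moment do not condition on $\mathcal G$.

For each $\mu\in\{0,1\}^s$, consider the hypothetical run that starts with observed set $\mathbf V_t$ and memory $\mu$, and processes $\mathbf B_t$ in lexicographic order. In this run, let $\varphi_i^\mu$ be the fraction of gadget $i$'s batch that is rejected. Let $X_i^\mu$ indicate that its probe is rejected.

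The run is determined by $\mu$, $\mathbf V_t$ and $\mathbf B_t$. This is the only place where the re-solving assumption is used. By Lemma 4 and the independence of the gadgets, the variables $X_1^\mu,\dots,X_K^\mu$ are independent given $(\mathbf V_t,\mathbf B_t)$, with means $\varphi_1^\mu,\dots,\varphi_K^\mu$.

Hoeffding's inequality [10] states that a sum of $K$ independent $[0,1]$-valued variables exceeds its mean by $u$ or more with probability at most $e^{-2u^2/K}$. Let $\mathcal E_t$ be the event that
$$\sum_iX_i^\mu\ge\sum_i\varphi_i^\mu+K/2\qquad\text{for some }\mu\in\{0,1\}^s.$$
A union bound gives $\Pr[\mathcal E_t]\le2^se^{-K/2}$. Consequently,
$$\Pr[\mathcal E_t\mid\mathcal G]\le2^se^{-K/2}(4/3)^K\le2^se^{-K/5}\le\tfrac12 .$$

On $\mathcal G$, the actual execution of batch $t$ is one of the hypothetical runs, whatever the algorithm has stored before. Write $X_{ti}$ and $\varphi_{ti}$ for its values. The sum $\sum_i(1-X_{ti}+\varphi_{ti})$ is always nonnegative, and it is at least $K/2$ outside $\mathcal E_t$. Hence
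$$\mathbb E\Big[\sum_i(1-X_{ti}+\varphi_{ti})\ \Big|\ \mathcal G\Big]\ge\frac K4.\tag{5}$$

*The online cost.* The target machine of gadget $i$ has accepted load at least $L_i=\sum_t(1-X_{ti})$. On $\mathcal G$,
$$C(U)\ge\|(L_1,\dots,L_K)\|_p+2n^5r\sum_{t,i}\varphi_{ti}\ge K^{1/p-1}\sum_{t,i}(1-X_{ti}+\varphi_{ti}).$$
The first inequality holds because the batches are disjoint and each gadget's batch has at least $2n^5$ customers. The second uses $\|L\|_p\ge K^{1/p-1}\|L\|_1$ and the choice of $r$.

By (5), the expected online cost is at least $K^{1/p}n/4$ for every random string. So there is a fixed input on which the algorithm's expected cost is at least this large. Dividing by (4) proves the theorem. $\square$

Taking $n=\lfloor(N/(24(s+1)))^{1/6}\rfloor$ gives the bounds announced in the introduction. They are trivial when this number is below two.

**Corollary 2.** *With $m=N^2$ machines, every $s$-bit re-solving algorithm has ratio $\Omega((N/(s+1))^{1/12})$ for $P_{16}$ and $\Omega((N/(s+1))^{1/6})$ for $P_\infty$. With $N$ bits, the ratios $32$ and $8\log_2N$, respectively, are achievable deterministically.*

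The upper bounds follow from Lemma 1 and Propositions 1 and 2.

**5.3. Tightness in the Order Size.** For the makespan, Theorem 3 gives a lower bound of $\sqrt d/13$ when each customer needs $d=n^2$ machines. With equal rejection costs, this dependence on $d$ is optimal.

**Proposition 3.** *Suppose that $P=P_\infty$, every customer needs at most $d$ machines, and all rejection costs equal some $r>0$. Then there is an $8\sqrt d$-competitive re-solving algorithm with no memory.*

*Proof.* Accept $k$ if and only if $\ell_j(U_k)\le4\sqrt d\,C^*(U_k)$ for every machine $j$ that it needs. Since $C^*(U_k)$ is nondecreasing, $P(\mathcal A)\le4\sqrt d\,C^*(U)$.

Group the stages by the condition $C^*(U_k)\in(b/2,b]$, where $b=2^{-e}C^*(U)$ and $e=0,1,\dots$. Fix a group. Let $S$ and $T$ be optimal accepted and rejected sets at its last stage.

A customer rejected online in this group needs a machine $j$ with $\ell_j(S)+\ell_j(T)>2\sqrt d\,b$. Since $\ell_j(S)\le b$, such a machine has $\ell_j(S)\le\ell_j(T)/\sqrt d$. Summing over these machines shows that at most $\sqrt d\,|T|$ customers of $S$ are rejected in the group.

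The group's rejection cost is thus at most $(1+\sqrt d)\,r|T|\le2\sqrt d\,b$. Summing over the groups gives $R(\mathcal R)\le4\sqrt d\,C^*(U)$. $\square$

## 6. Conclusion

For nondecreasing subadditive costs, deterministic online selection and sequential cost sharing are the same problem up to a factor of two. Rerunning an offline mechanism is a more limited method. It gives polylogarithmic ratios for covering costs with polynomially many resources and polylogarithmic integrality gap. For some load costs, however, it needs a linear amount of memory to come within a constant of the best ratio.

Several questions remain. For any subadditive cost, accepting $k$ when $r_k\ge P(\{k\})/\sqrt N$ is $(1+\sqrt N)$-competitive. The exponent of memoryless re-solving for the makespan therefore lies between $1/6$ and $1/2$, and we do not know its value. We also do not know whether the separation holds for $p=2$, or whether the factor $\log^2N$ in Theorem 2 is necessary. The problem-specific gaps between the upper and lower bounds of [7] are not addressed here.

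## Appendix. Lower Bound for FairShare on Vertex Cover

A scheme $\xi\ge0$ is cross-monotonic if $\xi(i,S)\ge\xi(i,T)$ whenever $i\in S\subseteq T$. Its Moulin mechanism repeatedly deletes a player whose bid is below that player's current share. We absorb the scaling parameter of FairShare into $\xi$ and make no assumption on budget balance.

**Proposition 4.** *Let $k\ge2$. Let the customers be the edges of the complete graph on $2k^2+k$ vertices, let $P$ be the size of a minimum vertex cover, and let $N=k^3+k^2$. With any cross-monotonic scheme, FairShare has competitive ratio at least $\sqrt{k/2}$.*

*Proof.* Suppose that the ratio is $\rho$. For a sequence $\sigma=(i_1,i_2,\dots)$, put $e_l=\xi(i_l,\{i_1,\dots,i_l\})$ and $E(\sigma)=\sum_le_l$.

With rejection costs $(1-\eta)e_l$, FairShare rejects every customer with $e_l>0$. Letting $\eta\to0$ gives $E(\sigma)\le\rho P(\sigma)$. By cross-monotonicity, it follows that $\sum_{i\in\sigma}\xi(i,\sigma)\le\rho P(\sigma)$. With rejection costs $e_l$, FairShare accepts everyone, which gives $P(\sigma)\le\rho E(\sigma)$.

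Following [11], use a uniformly random permutation to split the vertices into a set $A$ of size $k$ and $k^2$ pairs $(b_l,b'_l)$. Let $\sigma$ consist of all edges between $A$ and the vertices $b_l$, followed by the edges $b_lb'_l$. Then $P(\sigma)\ge k^2$.

The first part of $\sigma$ is covered by $A$, so it contributes at most $\rho k$ to $E(\sigma)$. The edge $b_lb'_l$ contributes at most its share in the star joining $b_l$ to $A\cup\{b'_l\}$. The shares in this star sum to at most $\rho$. Given the star, $b_lb_l'$ is uniform among its $k+1$ edges. Hence
$$k^2\le\rho\,\mathbb E[E(\sigma)]\le\rho\Big(\rho k+\frac{\rho k^2}{k+1}\Big)\le2\rho^2k.\qquad\square$$
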